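# When We Know the Number of Peaks or Saddles, What Can We Compute from Measurements? Exact Thresholds and Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosheleva, Ceberio, and Kreinovich showed that the local maxima of a computable function can be computed from their number. Their algorithm needs uniformly accurate values of the function, while instruments return weighted averages. We consider a continuous periodic function of $d\ge2$ variables, known through a complete system of such averages and a bound on $s$ derivatives in $L^p$. We prove that its local maxima can be located from their number if and only if $s>(d-1)/p$, although uniform recovery of the function requires $s>d/p$. For Morse functions, given the number of critical points of index $k$, their values are computable if and only if $s>\max(k,d-k)/p$. Saddles can be located from their number if and only if $s>1+(d-1)/p$. The number itself is computable if and only if $s>2+d/p$. Strictly between each of the first three thresholds and the last one, we also find the exact order of the best guaranteed accuracy, as the $L^2$ data error tends to zero, at each fixed Morse function lying strictly within the smoothness bound.

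## 1 Finding Peaks and Saddles from Measurements: a Practical Problem

**Counting helps.** Spectral lines and radio sources show up as local maxima of a function $f$. It was shown in [9] that these maxima cannot be computed in general, but can be computed once their number is known.

**What this result leaves open.** The algorithm of [9] uses approximations to $f$ whose error is small at *every* point. An interferometer, however, measures Fourier coefficients, and a telescope measures averages over its beam. The standard remedy is to add a bound on the smoothness of $f$ [16]. But for images, the two most common bounds, on $\int|\nabla f|^2$ and on $\int|\nabla f|$, do not lead to uniform approximations.

Also, maxima are not the only points of interest. Two sources merge at a saddle, and saddles of an energy surface describe transition states and their energies.

**What is known.** Under uniform perturbations, critical values are stable [3, 11]. Convergence of critical points under $C^1$ and $C^2$ perturbations is studied in [12], and optimal recovery of the largest value of a Hölder function in [8].

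For functions of one variable, averages suffice to certify and locate peaks [2, 6, 15]. In several variables, the confidence sets of [15] assume a star-shaped form of unimodality, and the tests of [7] use directional derivatives. Merely knowing the number of peaks allows a new difficulty: a thin ridge, almost invisible in the averages, can carry a peak far from its apparent position.

**The resulting question, and our answer.** What exactly must we know about a function so that counting its critical points lets us compute them? We give necessary and sufficient smoothness conditions, for locations and for values, in every dimension $d\ge2$ and for every index. We also find the best accuracy that can be guaranteed. To our knowledge, these thresholds and exponents are new, except in the classical cases indicated below.

**Where the tools come from.** The scheme of collecting disjoint certificates until their number reaches the known total is from [9]. The good behavior of Sobolev functions on most sets of dimension below $sp$ is classical; it is used for weakly monotone functions in [10] and for homotopy classes in [17]. Our topological tests use linking and the Conley index. Our counterexamples are thin versions of two standard operations: moving a point by a diffeomorphism, and lowering a critical value [14].

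## 2 What We Know and What We Want: Definitions

**Functions.** We fix $d\ge2$ and work on the torus $T=\mathbb R^d/\mathbb Z^d$. A *local maximum* is a point $a$ such that $f(a)\ge f(x)$ for all $x$ near $a$. A *Morse function* is a $C^\infty$ function whose Hessian is invertible at every critical point. The *index* of such a point is the number of negative eigenvalues of the Hessian. Points of index $0<k<d$ are *saddles*. A Morse function on $T$ has finitely many critical points, and at least one of each index [13].

**Measurements: intuitive idea.** Each measurement is a weighted average of $f$, and the possible measurements together determine $f$.

**Measurements: definition.** We fix a computable sequence of continuous functions $\varphi_1,\varphi_2,\ldots$ whose linear span is dense in $C(T)$. An algorithm *works from measurements* if it accesses $f$ only by requesting rational approximations to the numbers $\int f\varphi_i$, with accuracies of its choice.

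Examples are the trigonometric system and the rational shifts of a periodized Gaussian beam.

**Smoothness bound: intuitive idea.** There are many ways to bound $s$ derivatives in $L^p$. We need only two properties that they share: smooth functions are well approximated by piecewise polynomials, and a feature of width $w$ costs a factor $w^{-s}$.

**Smoothness bound: definition.** Fix a rational $s>0$, an exponent $p\ge1$ that is rational or infinite, and an integer $N>\max(s,2)$. We put $1/\infty=0$.

Divide $T$ into half-open cubes of side $2^{-j}$, called *cells of level $j$*. Let $S_j$ be the space of functions that are polynomials of degree $<N$ on each such cell. Their derivatives are taken cell by cell. Let $\Pi_j$ be the orthogonal projection onto $S_j$; it is defined on all of $L^1(T)$.

We fix a normed space $X\subset L^p(T)$ such that, for some constant $C$:

- **(X1)** $\|f\|_p\le C\|f\|_X$ and $\|f-\Pi_jf\|_p\le C2^{-js}\|f\|_X$ for all $f\in X$ and $j\ge0$;
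- **(X2)** if $u$ is smooth, $0<w\le1$, and $\|\partial^\alpha u\|_p\le Hw^{-|\alpha|}$ for all $|\alpha|\le N$, then $u\in X$ and $\|u\|_X\le CHw^{-s}$.

Our prior information is $\|f\|_X\le1$. Any other known bound reduces to this one by rescaling.

*Comment.* Both properties hold for every space between the Besov spaces $B^s_{p,1}$ and $B^s_{p,\infty}$. Property (X1) is the standard estimate for piecewise polynomial approximation; see, e.g., [5]. Property (X2) holds because the $N$-th $L^p$ modulus of smoothness of $u$ at step $t$ is at most $CH\min(1,(t/w)^N)$. So, we cover Sobolev spaces of integer and fractional order, Hölder spaces ($p=\infty$), and functions of bounded variation ($s=p=1$).

**Three tasks.** In each task, we are given a number $m$ and want a list of $m$ objects.

- **Task M.** For a continuous function with exactly $m$ local maxima, find their locations.
- **Task V.** For a Morse function with exactly $m$ critical points of a fixed index $k$, where $0\le k\le d$, find its values at these points, with repetitions.
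- **Task S.** For a Morse function with exactly $m$ saddles of a fixed index $k$, where $0<k<d$, find their locations.

A function is *admissible* if it is as described in the task and $\|f\|_X\le1$. No bound on its higher derivatives or on its inverse Hessians is given. A list is *$\varepsilon$-accurate* if, after reordering, each entry is within $\varepsilon$ of the corresponding entry of the true list.

## 3 Main Results

To each task, we assign two integers $n$ and $e$. As the proofs will show, the task requires us to control derivatives of order $e$ on sets of dimension $n$.

| Task | $n$ | $e$ | Threshold $e+n/p$ |
|---|---|---|---|
| M: locations of maxima | $d-1$ | $0$ | $(d-1)/p$ |
| V: values of index $k$ | $\max(k,d-k)$ | $0$ | $\max(k,d-k)/p$ |
| S: locations of saddles | $d-1$ | $1$ | $1+(d-1)/p$ |

**Proposition 1.** *For each task, if $s>e+n/p$, then there is an algorithm that:*

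- *given $m$, a rational $\varepsilon>0$, and measurements of an admissible function,*
- *always stops and returns an $\varepsilon$-accurate list.*

**Proposition 2.** *For each task, if $s\le e+n/p$, then no such algorithm exists. This remains true if:*

- *we consider only Morse functions and know the number of critical points of every index;*
- *in Tasks M and S, we even know the function up to a diffeomorphism of $T$.*

*Comment 1.* For maxima, locations are easier than values. When $(d-1)/p<s\le d/p$, we can compute where all the peaks are, but not how high they are. For saddles, the order is reversed.

*Comment 2.* For images ($d=2$), a bound in $W^{1,2}$ lets us compute the locations of peaks and the values at saddles. A total variation bound lets us compute neither.

*Comment 3.* For Task S, our counterexamples converge uniformly and have a common Lipschitz constant. So, saddles cannot be located from their number even if we know this constant and can request the values $f(x)$ themselves. In this sense, the result of [9] does not extend to saddles.

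**What if the data error cannot be reduced?** Suppose now that we have one noisy image $Y\in L^2(T)$ and a rational bound $\delta>0$ on its $L^2$ error. An algorithm may request the coefficients of each $\Pi_jY$ with any accuracy.

A *guaranteed method* transforms $(m,\delta,Y)$ into a list and a bound $\varepsilon\le\infty$. The list must be $\varepsilon$-accurate for *every* admissible $g$ with $\|Y-g\|_2\le\delta$.

**Proposition 3.** *Let $e+n/p<s<2+d/p$. Define $\gamma$ by*

$$\frac1\gamma=2+\frac d2+\left(e+\frac n2\right)\frac{2+d/p-s}{s-e-n/p}.$$

*Put $r(\delta)=\delta^{\gamma}$ for Tasks M and S, and $r(\delta)=\delta^{2\gamma}$ for Task V.*

- *There is a guaranteed algorithm with the following property. For each admissible Morse function $f$, there is a constant $C_f$ such that, for all sufficiently small $\delta$ and all $Y$ with $\|Y-f\|_2\le\delta$, the returned bound is at most $C_f\,r(\delta)$.*
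- *For each admissible Morse function $f$ with $\|f\|_X<1$, there is a constant $c_f>0$ such that, for all sufficiently small $\delta$, every guaranteed method returns on $Y=f$ a bound of at least $c_f\,r(\delta)$.*

*Comment 4.* For $d=p=2$, we get the following optimal orders.

| | Bound in $W^{1,2}$ | Bound in $W^{2,2}$ |
|---|---|---|
| Locations of peaks | $\delta^{1/5}$ | $\delta^{3/10}$ |
| Values at saddles | $\delta^{2/5}$ | $\delta^{3/5}$ |
| Heights of peaks | not computable | $\delta^{1/2}$ |
| Locations of saddles | not computable | $\delta^{1/6}$ |

*Comment 5.* In Task V with $k=0$ or $k=d$, we recover the classical Sobolev threshold and the Gagliardo–Nirenberg exponent for uniform recovery. For the values at saddles, we have $n<d$, and $\gamma$ strictly increases as $n$ decreases. So, even when uniform recovery is possible, Proposition 3 gives a strictly better order than uniform recovery followed by the stability theorem of [3].

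The last result shows that throughout the range of Proposition 3, the number $m$ is information that the measurements cannot supply.

**Proposition 4.** *Fix $0\le k\le d$. An algorithm that computes, from measurements, the number of critical points of index $k$ of every Morse function with $\|f\|_X\le1$ exists if and only if $s>2+d/p$.*

*Comment 6.* The "if" part is the classical verification of non-degenerate zeros. We make no claims about the running time of our algorithms.

## 4 Proof of Proposition 1

**Known results that we will use.** Homology has rational coefficients.

- **(K1)** First-order statements about real numbers, built from polynomial inequalities with algebraic coefficients, are decidable. For true existential statements, algebraic witnesses can be found [1].
- **(K2)** Let $b<b'$ be regular values of a Morse function $g$ on $T$. Then $g$ has at least $\dim H_k(\{g\le b'\},\{g\le b\})$ critical points of index $k$ with values in $(b,b')$ [13].
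- **(K3)** Let $Q$ be an isolating block, with exit set $Q^-$, for the flow $\dot x=-\nabla g(x)$ of a Morse function. Then $Q$ contains at least $\dim H_k(Q,Q^-)$ critical points of index $k$ [4].

We use (K3) only for a cube such that the flow is strictly transverse to each closed face. The exit set is then the union of the faces on which the flow points outward.

The letter $C$ denotes constants that may change from line to line. In Lemmas 1 and 2, they depend only on the fixed data $X,s,p,d,N$ and on the task. So, rational upper bounds for them can be built into the algorithm.

**From measurements to piecewise polynomials.**

**Lemma 1.** *Given $j$, a rational $\eta>0$, and measurements of a function with $\|f\|_X\le1$, we can compute $P_0\in S_j$ with rational coefficients such that $\|P_0-\Pi_jf\|_2\le\eta$.*

*Proof.* It suffices to compute $\int f\psi$, where $\psi$ is a monomial restricted to one cell. Let $\ell$ be a rational linear combination of the $\varphi_i$, and put $h=\psi-\ell$. For every level $l$, (X1) gives

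$$\left|\int fh\right|=\left|\int f\,\Pi_lh+\int(f-\Pi_lf)h\right|\le C\left(\|\Pi_lh\|_\infty+2^{-ls}\|h\|_\infty\right).$$

The right-hand side is computable and does not involve $f$. By density, we can make $\|h\|_1$ arbitrarily small while keeping $\|h\|_\infty\le2\|\psi\|_\infty+1$. Also, $\|\Pi_lh\|_\infty\le C2^{ld}\|h\|_1$. So, by choosing first $l$ and then $\ell$, we can make the right-hand side as small as we wish. We search for such a pair and then measure $\int f\ell$. ∎

**Probes.** A *probe* of size $\rho\le1/(4d)$ is a cube

$$Q=\{a+\rho\Lambda\xi:\ \xi\in[-1,1]^d\},$$

where $a\in T$ and $\Lambda$ is an orthogonal matrix. In Task M, it also carries a number $b$. In Task V, it carries two numbers $b<b'$.

Let $D^-$ be the $k$-dimensional slice $\xi_{k+1}=\dots=\xi_d=0$ of $Q$, and let $D^+$ be the $(d-k)$-dimensional slice $\xi_1=\dots=\xi_k=0$. We write $\partial D^\pm$ for their relative boundaries. A point has empty boundary.

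A function $G$ *passes* the probe *with margin* $E\ge0$ if the following holds.

- **Task M:** $G(a)>b+E$, and $G<b-E$ on $\partial Q$.
- **Task V:** $G<b-E$ on $\partial D^-$ and $G>b+E$ on $D^+$; also, $G<b'-E$ on $D^-$ and $G>b'+E$ on $\partial D^+$.
- **Task S:** on the faces $\xi_i=\pm1$, the outward normal derivative of $G$ is $<-E$ for $i\le k$ and $>E$ for $i>k$.

Each condition involves only $\nabla^eG$ on a *test set* $D$, where $\nabla^0G=G$. The three test sets are $\{a\}\cup\partial Q$, $D^-\cup D^+$, and $\partial Q$. Each has dimension $n$.

A *shift* of a probe replaces $a$ by $a+v$ and keeps everything else. The *zone* of a probe is the open ball of radius $2d\rho$ around $a$. It contains all shifted cubes with $|v|\le\rho$.

A *system of size $\rho$* consists of $m$ probes of size $\rho$ with disjoint zones. In Task V, we also require that the intervals $[b,b']$ have length at most $\rho^2$, and that any two of them are equal or disjoint.

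**An approximation is uniformly accurate on some shift of the test set.** For $0<w\le\rho$, put

$$A=\rho^{\,2-e+(d-n)/p}\,w^{-(s-e-n/p)},\qquad B=\rho^{\,2-e+(d-n)/2}\,w^{\,e+n/2}.\tag{1}$$

The same two quantities will govern the counterexamples.

**Lemma 2.** *Let $s>e+n/p$. There is a rational constant $C_0$ with the following property. Let $g$ be admissible, let $w=2^{-j}\le\rho$ and $0<\theta\le1$, and let $P\in S_j$ satisfy $\|P-\Pi_jg\|_2\le2\eta$. Then, for each probe of size $\rho$, there is a vector $v$ with $|v|\le\theta\rho$ such that*

$$\sup_{D+v}|\nabla^e(g-P)|\le E,\qquad\text{where}\quad E=C_0\,\theta^{-d}\rho^{2-e}\left(\frac1A+\frac\eta B\right).\tag{2}$$

*Proof.* Let $l\ge j$, $R\in S_l$, and $1\le q<\infty$. Polynomials of degree $<N$ form a finite-dimensional space. So, by scaling, on each cell $I$ of level $l$ we have

$$\sup_I|\nabla^eR|\le C\,2^{l(e+d/q)}\|R\|_{L^q(I)}.\tag{3}$$

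Since $\rho2^l\ge1$, the set $D$ can be covered by at most $C(\rho2^l)^n$ balls of radius $2^{-l}$. For one such ball and one cell, the vectors $v\in T$ for which the shifted ball meets the cell form a set of volume at most $C2^{-ld}$. Summing over the balls and the cells, and using (3), we get

$$\int_T\sup_{D+v}|\nabla^eR|^q\,dv\le C(\rho2^l)^n\,2^{leq}\,\|R\|_q^q.$$

By Hölder's inequality, the average of $\sup_{D+v}|\nabla^eR|$ over the ball $|v|\le\theta\rho$ is therefore at most

$$C\theta^{-d}\rho^{-(d-n)/q}\,2^{l(e+n/q)}\|R\|_q.\tag{4}$$

For $q=\infty$, inequality (3) still holds, and it gives (4) directly.

Now write

$$g-P=(\Pi_jg-P)+\sum_{l\ge j}(\Pi_{l+1}g-\Pi_lg).$$

The series converges uniformly because $g$ is continuous. When $e=1$, the function $g$ is smooth, and the series of gradients also converges uniformly.

Apply (4) with $q=2$ to the first term, and with $q=p$ to the other terms. By (X1), the $l$-th term of the series has $L^p$ norm at most $C2^{-ls}$. Since $s>e+n/p$, the resulting geometric series converges. The sum of all the averages is at most

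$$C\theta^{-d}\left(\eta\,\rho^{-(d-n)/2}w^{-e-n/2}+\rho^{-(d-n)/p}w^{\,s-e-n/p}\right).$$

By (1), this is at most $E$ for a suitable $C_0$. For some $v$, the sum of the suprema does not exceed its average. ∎

**Our algorithm: the basic step.** The inputs are:

- powers of two $w=2^{-j}$, $\rho$, and $\theta$, with $w\le\rho\le1/(4d)$ and $\theta\le1$;
- a rational $\eta>0$ and a rational $P_0\in S_j$ with $\|P_0-\Pi_jf\|_2\le\eta$.

We ask whether there exist $P\in S_j$ and a system of size $\rho$ such that:

- $\|P-P_0\|_2\le\eta$, and
- $P$ passes, with the margin $E$ from (2), all shifts by $|v|\le\theta\rho$ of all the probes of the system.

This question involves finitely many cells and finitely many real unknowns, and $E$ is algebraic. So, by (K1), we can answer it and, if the answer is positive, find such a system. In this case, the step *succeeds* and returns:

- in Tasks M and S, the centers $a$, with the error bound $2d\rho$;
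- in Task V, the numbers $b$, with the error bound $\rho^2$.

**Our algorithm: the search.** We enumerate all tuples $(w,\rho,\theta,\eta)$ as above with $2d\rho\le\varepsilon$; then also $\rho^2\le\varepsilon$. For each tuple, we find $P_0$ by Lemma 1 and run the basic step. We stop at the first success.

**What has to be shown.** We must check that some step succeeds, and that every successful step returns a correct bound.

**First, some step succeeds.** Suppose that $f$ itself passes, with margin $\mu>0$, all shifts by $|v|\le\theta\rho$ of the probes of some system. Then the basic step succeeds, with $P=\Pi_jf$, as soon as

$$\sup_T|\nabla^e(f-\Pi_jf)|+E\le\mu.\tag{5}$$

For fixed $\rho$ and $\theta$, we get (5) by taking first $w$ and then $\eta$ small. It remains to find such systems of arbitrarily small size.

In Task M, each local maximum $a$ is strict, since a nearby point with the same value would be another local maximum. Center a small probe at each $a$, and take $b$ strictly between $\max_{\partial Q}f$ and $f(a)$. Uniform continuity then provides $\theta$ and $\mu$.

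For a Morse function, in any of the three tasks, we can be more precise. Center a probe at each of the $m$ critical points. Choose $\Lambda$ to diagonalize the Hessian, with the negative eigenvalues first. For $|v|\le\theta\rho$, Taylor's formula gives

$$f(a+v+\rho\Lambda\xi)=f(a)+\rho^2\Big(\sum_i\lambda_i\xi_i^2+O(\theta+\rho)\Big).$$

The outward normal derivative on the faces $\xi_i=\pm1$ equals $\rho\,(2\lambda_i+O(\theta+\rho))$.

Let $\lambda\in(0,1]$ be a lower bound for all the $|\lambda_i|$ at all $m$ points. Take $b=f(a)-\lambda\rho^2/2$ and $b'=f(a)+\lambda\rho^2/2$. For small $\rho$, the zones are disjoint. Equal critical values give equal intervals, and different ones give disjoint intervals. So, we have a system. By the above formulas, there is a power of two $\theta$, depending only on $f$, such that for all small $\rho$ the function $f$ passes all the shifts with margin

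$$\mu=\lambda\rho^{2-e}/4.\tag{6}$$

Thus, the algorithm stops.

**Second, a successful step is correct.** Let $g$ be any admissible function with $\|P_0-\Pi_jg\|_2\le\eta$. Then $\|P-\Pi_jg\|_2\le2\eta$. By Lemma 2, each probe has a shift that $g$ passes with margin $0$. We now work with these shifted probes. They lie in the original zones, so they are disjoint.

*Task M.* As in [9], the maximum of $g$ over each cube is attained in its interior, so it is a local maximum. We obtain $m$ different local maxima, one in each zone. These are all of them.

*Task S.* The flow $-\nabla g$ points outward on the faces with $i\le k$ and inward on the others. So, $(Q,Q^-)$ is homotopy equivalent to a $k$-dimensional disc modulo its boundary. By (K3), each cube contains a critical point of index $k$. Again, we have found all $m$ of them.

*Task V.* Let $t$ probes share an interval $[b,b']$, and let $D_i^\pm$ be their slices. The test inequalities are strict and hold on compact sets. So, after slightly shrinking the interval, we may assume that $b$ and $b'$ are regular values. For all $i,l\le t$, the four inequalities give inclusions of pairs

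$$(D_i^-,\partial D_i^-)\subset(\{g\le b'\},\{g\le b\})\subset(T\setminus\partial D_l^+,\ T\setminus D_l^+).$$

Consider the class of $D_i^-$ in the $k$-th homology of the last pair.

- If $i\ne l$, then $D_i^-$ does not meet $D_l^+$, so this class is zero.
- If $i=l$, we use excision to the interior of the $l$-th cube and project onto the first $k$ coordinates. This identifies the homology group with $H_k(\mathbb R^k,\mathbb R^k\setminus\{0\})=\mathbb Q$. The slice $D_l^-$ represents the same class as a smaller concentric slice, and this class is a generator.

Hence, the classes of $D_1^-,\ldots,D_t^-$ are linearly independent in the homology of the middle pair. By (K2), at least $t$ critical points of index $k$ have values in $[b,b']$.

Different intervals are disjoint, and the numbers $t$ add up to $m$. So, each interval contains exactly its $t$ values, and no value lies outside these intervals. The returned list is therefore $\rho^2$-accurate.

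Proposition 1 is proven.

## 5 Proof of Proposition 2

**Main idea.** We change the answer by modifying the function only in a thin neighborhood of a disc of dimension $d-n$. The disc has radius $\rho$, and the neighborhood has width $w$. The following lemma holds for every $s>0$.

**Lemma 3.** *Fix a task and a Morse function $f$. There are positive constants $c$, $C$, and $\rho_f$ such that, whenever $0<w\le\rho\le\rho_f$, there is a Morse function $g=f+u$ with the following properties:*

- *$g$ and $f$ have the same number of critical points of each index;*
- *in Tasks M and S, $g=f\circ\Phi$ for a diffeomorphism $\Phi$;*
- *$\|u\|_X\le CA$ and $\|u\|_2\le CB$, with $A$ and $B$ as in (1);*
- *if a list is $\varepsilon$-accurate for both $f$ and $g$, then $\varepsilon\ge c\rho$ in Tasks M and S, and $\varepsilon\ge c\rho^2$ in Task V.*

*Proof.* Let $a$ be one of the $m$ critical points in question. By the Morse lemma [13], $f-f(a)$ is a quadratic form in suitable smooth coordinates centered at $a$. For small $\rho_f$, all our changes take place in a fixed compact part of this chart.

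Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$, equals $1$ near $0$, and is non-increasing on $[0,\infty)$. Fix $\kappa>0$ with $\kappa\sup|\chi'|\le1/2$.

*Moving a peak or a saddle.* We use coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$. In Task M, we have

$$f=f(a)-t^2-|y|^2.$$

In Task S, the quadratic form is indefinite. So, after a linear change of coordinates,

$$f=f(a)+ty_1+F(y_2,\ldots,y_{d-1})$$

for some quadratic form $F$. In both cases, put

$$\zeta(t,y)=\kappa\rho\,\chi(t/\rho)\,\chi(|y|^2/w^2),\qquad\Phi(t,y)=(t+\zeta(t,y),\,y).$$

We have $1+\partial_t\zeta\ge1/2$, and $\zeta$ is supported in the tube $|t|<\rho$, $|y|<w$. So, $\Phi$ extends by the identity to a diffeomorphism of $T$. Let $g=f\circ\Phi$.

The critical point $a$ moves to $(\rho t_*,0)$, where $t_*$ is the unique solution of $t_*+\kappa\chi(t_*)=0$. This solution is non-zero and does not depend on $\rho$ or $w$. The other critical points stay in place. So, the distance from the new point to every critical point of $f$ is at least a constant times $\rho$. This gives the last property.

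Here, $u=-2t\zeta-\zeta^2$ in Task M, and $u=\zeta y_1$ in Task S. The second change is of order $\rho w$ instead of $\rho^2$, because a saddle can slide along its own level set. This is why saddles need one more derivative.

*Changing a value.* Replacing $f$ by $-f$ exchanges the indices $k$ and $d-k$, so we may assume that $n=d-k$. Write

$$f=f(a)-|x|^2+|y|^2,\qquad x\in\mathbb R^k,\quad y\in\mathbb R^{n},$$

and put

$$u=-\kappa\rho^2\,\chi(|x|^2/\rho^2)\,\chi(|y|^2/w^2).$$

Then

$$\nabla_xg=-2x\left[1+\kappa\,\chi'(|x|^2/\rho^2)\,\chi(|y|^2/w^2)\right],$$

$$\nabla_yg=2y\left[1-\kappa\rho^2w^{-2}\,\chi(|x|^2/\rho^2)\,\chi'(|y|^2/w^2)\right].$$

The first bracket is at least $1/2$, and the second is at least $1$. So, $a$ remains the only critical point in the chart. Near $a$, we have $g=f-\kappa\rho^2$, so the Hessian is unchanged. The sum of the $m$ values decreases by $\kappa\rho^2$. Hence, a list that is $\varepsilon$-accurate for both functions has $2m\varepsilon\ge\kappa\rho^2$.

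*Norms.* In all three cases, the formulas for $u$ and the inequality $w\le\rho$ show that

$$|\partial^\alpha u|\le C\rho^{2-e}w^{\,e-|\alpha|}\quad(|\alpha|\le N),\qquad\operatorname{vol}(\operatorname{supp}u)\le C\rho^{d-n}w^n.\tag{7}$$

Since $w\le1$, returning to the original coordinates changes only the constants. The bound on $\|u\|_2$ follows directly from (7). The bound on $\|u\|_X$ follows from (X2) with $H=C\rho^{2-e}w^e(\rho^{d-n}w^n)^{1/p}$. ∎

**Why no algorithm is possible.** Let $s\le e+n/p$. Take any Morse function $f$, fix $\rho$, and let $g_w$ be the functions from Lemma 3. As $w\to0$, the quantity $A$ stays bounded and $B\to0$.

Multiply $f$ and all the $g_w$ by one small positive constant, so that all of them become admissible. There is still an $\varepsilon>0$, independent of $w$, for which no list is $\varepsilon$-accurate for both $f$ and $g_w$.

Suppose that an algorithm exists. Run it on $f$ with this $\varepsilon$, and answer each request with an error strictly smaller than allowed. It stops after finitely many requests. Since $g_w\to f$ in $L^2$, the same answers are valid for $g_w$ when $w$ is small. So, the same list would be $\varepsilon$-accurate for both functions, a contradiction.

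The additional information listed in Proposition 2 is the same for $f$ and $g_w$, so it does not help. This proves the proposition.

In Task S, estimate (7) also gives $|u|\le C\rho w$ and $|\nabla u|\le C\rho$. This justifies Comment 3.

## 6 Proof of Proposition 3

**Balancing the two scales.** Put

$$\sigma=s-e-\frac np>0,\qquad\beta=\frac{2-e+(d-n)/p}{\sigma}.$$

Then $\beta-1=(2+d/p-s)/\sigma>0$, and

$$\frac1\gamma=2-e+\frac{d-n}2+\beta\left(e+\frac n2\right).$$

So, for $w=\tau\rho^\beta$, formula (1) becomes

$$A=\tau^{-\sigma},\qquad B=\tau^{\,e+n/2}\rho^{1/\gamma}.\tag{8}$$

**The algorithm.** Put $\eta=2\delta$. Run the basic step for all allowed powers of two $w=2^{-j}$, $\rho$, and $\theta$ in the interval $[\delta^2,1]$. There are finitely many such triples. As $P_0$, use a rational element of $S_j$ with $\|P_0-\Pi_jY\|_2\le\delta$.

Return the result of a successful step with the smallest $\rho$. If no step succeeds, return any list and the bound $\infty$.

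**The algorithm is guaranteed.** If $g$ is admissible and $\|Y-g\|_2\le\delta$, then $\|P_0-\Pi_jg\|_2\le\eta$. So, the correctness proof of Section 4 applies to $g$.

**The algorithm has the stated accuracy.** Let $f$ be an admissible Morse function, with $\theta$ and $\lambda$ as in (6). Choose $K\ge1$ such that $3C_0\theta^{-d}/K\le\lambda/8$, and put $\tau_0=K^{-1/\sigma}$.

For a constant $K'$, let $\rho$ be the power of two in $[K'\delta^\gamma,\,2K'\delta^\gamma)$. Let $w$ be the power of two in $(\tau_0\rho^\beta/2,\ \tau_0\rho^\beta]$. By (8), we have $A\ge K$. If $K'$ is large enough, we also have $B\ge K\delta$. Then (2) gives

$$E\le\lambda\rho^{2-e}/8.$$

For small $\delta$, we have $w\le\rho\le1/(4d)$ and $\theta\ge\delta^2$. Also, $w\ge\delta^2$, because $\delta\le B\le w^{1/2}$. So, this triple is among those tried.

Since $f$ is smooth and $\Pi_j$ reproduces quadratic polynomials on each cell,

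$$\sup_T|\nabla^e(f-\Pi_jf)|\le Cw^{3-e}\le C\rho^{3-e},$$

with $C$ depending on $f$. For small $\delta$, this is at most $\lambda\rho^{2-e}/8$. Hence, (5) holds with the margin (6), and the step succeeds. The returned bound is at most $2d\rho$ for locations and $\rho^2$ for values. In both cases, it is at most $C_f\,r(\delta)$.

**No method has a better order.** Let $\|f\|_X<1$, and let $C$ be the constant from Lemma 3. Choose $\tau$ so large that $C\tau^{-\sigma}\le1-\|f\|_X$. Define $\rho$ and $w$ by

$$C\tau^{\,e+n/2}\rho^{1/\gamma}=\delta,\qquad w=\tau\rho^\beta.$$

Then $\rho$ is a positive constant times $\delta^\gamma$. Since $\beta>1$, we have $w\le\rho\le\rho_f$ for small $\delta$.

By (8), the function $g$ from Lemma 3 is admissible and satisfies $\|g-f\|_2\le\delta$. So, on $Y=f$, a guaranteed method must be correct for both $f$ and $g$. By Lemma 3, its bound is at least $c\rho$ for locations and $c\rho^2$ for values.

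Proposition 3 is proven.

## 7 Proof of Proposition 4

**Case $s>2+d/p$.** Inequality (3) also holds for $e=2$. Applying it with $q=p$ to the differences $\Pi_{l+1}f-\Pi_lf$ and summing, we get

$$\sup_T|\nabla^e(f-\Pi_jf)|\le C2^{-j(s-e-d/p)}\qquad(e=1,2).$$

Together with Lemma 1, this gives piecewise polynomial approximations to the gradient and the Hessian with any guaranteed uniform accuracy.

We look for finitely many disjoint probes, each labeled with an index from $0$ to $d$, such that:

- $f$ passes the test of Task S for this index, with margin $0$;
- for each cube, there is an invertible matrix $H$ with $\|H^{-1}\nabla^2f-\mathrm{Id}\|<1$ on this cube, in the operator norm;
- $\nabla f\ne0$ outside the interiors of the cubes.

By (K3), each cube then contains a critical point of its index. The second condition makes $\nabla f$ injective on the cube, so this point is unique. By the third condition, there are no other critical points. Thus, such a family gives the desired number.

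At stage $i$, we use approximations of accuracy $2^{-i}$. We ask, by (K1), whether at most $i$ probes satisfy these conditions with enough room for the approximation error. Small probes around the critical points, chosen as in Section 4, satisfy the conditions strictly on compact sets. So, some stage succeeds.

**Case $s\le2+d/p$.** Take a Morse function $f$ and a chart in which $f=f(a)+F(z)$, where $F$ is a non-degenerate quadratic form.

There is a smooth compactly supported $U$ such that $F+U$ has only non-degenerate critical points, and has more points of index $k$ than $F$. Indeed, first modify $F$ near a regular point so as to insert a non-degenerate critical point of index $k$. Then add a small generic linear function, cut off outside a large ball. The non-degenerate critical points persist, and by Sard's theorem all critical points become non-degenerate.

For small $w$, put $g_w=f+w^2U(z/w)$. In the chart, $g_w=f(a)+w^2(F+U)(z/w)$. So, $g_w$ is a Morse function with more critical points of index $k$ than $f$. By (X2),

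$$\|g_w-f\|_X\le Cw^{\,2+d/p-s}\le C,$$

and $g_w\to f$ in $L^2$. After a common rescaling, all these functions have norm at most $1$. As in Section 5, an algorithm would return the same number for $f$ and for some $g_w$, a contradiction.

Proposition 4 is proven.
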